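# ON THE CONVEXIFICATION OF QUASICONVEX FUNCTIONS BY LEVEL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is convexifiable if an increasing change of its values makes it convex. We ask when a continuous coercive quasiconvex function $f$ on $\mathbb R^n$ has a convexifiable level sum with some coercive quasiconvex $g$ such that $\inf g\le\min f$. Suppose that $f$ is tame (for instance semialgebraic or real analytic) and that its lower level sets vary in a locally Lipschitz way above the minimum. Let $\Lambda_f(r)$ measure the failure of concavity, at the level $r$, of their support functions. We prove that a function $g$, jointly tame with $f$, exists iff $\sqrt{\Lambda_f}$ is locally integrable, and that $g$ may then be taken radial. Convexifiability of $f$ itself requires the local integrability of $\Lambda_f$. The tameness of $g$ cannot be dropped: a semialgebraic function on the plane fails the test and yet admits a Lipschitz $g$. If $f$ is subanalytic and $\Lambda_f$ is infinite on an interval, no $g$ exists at all. These results are applied to the equation $u_t+H(Du,u)=0$.

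## 1. Introduction

An increasing function of a convex function is quasiconvex. De Finetti [5] and Fenchel [9] discovered that not every quasiconvex function arises in this way. Those which do are called convexifiable, and they have been characterized in several manners ([2], [3], [9], [11]). A change of values only relabels the lower level sets. The level sum $f\triangle g$, on the contrary, modifies them, by adding to each of them the corresponding set of $g$. This operation preserves both convexity and quasiconvexity ([19], [20]), and Volle [22] showed that the conjugation $f^c(y,r)=\sup_{f(x)<r}\langle x,y\rangle$ turns it into ordinary addition. Now the convexity of $f$ amounts to the concavity of $f^c$ with respect to $r$. One is thus led to ask whether a lack of convexity can be absorbed by a level sum, just as a $C^2$ function becomes convex on a ball when a large quadratic is added. *For which $f$ is there a $g$ such that $f\triangle g$ is convexifiable?* Since level sums solve the equations $u_t+H(Du,u)=0$ ([1], [22]), we are also asking which initial conditions such an equation can make convexifiable.

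In this paper we answer the question, in every dimension, when $f$ and $g$ are coercive and tame in a common o-minimal structure, $f$ is continuous, and $\inf g\le\min f$. We assume that $f^c$ is locally Lipschitz in $r$, a case to which the problem reduces (Remark 3.6). Let $\Lambda_f(r)$ be the supremum over unit vectors $y$ of the positive part of $\partial_r^2f^c(y,r)$. For locally Lipschitz $f$, the classical criterion for convexifiability is the local integrability of $\Lambda_f$ (Proposition 3.5). For level sums the criterion is the local integrability of $\sqrt{\Lambda_f}$, and an explicit radial $g$ works whenever any tame one does (Theorem 3.4). For real analytic pseudoconvex functions the test can be read on the Hessian (Corollary 3.7), and the three possible situations already occur in the plane (Example 3.8). We then allow $g$ to be non-tame. If $f$ is subanalytic and $\Lambda_f$ is infinite on an interval, this does not help (Theorem 4.2). At an isolated level it may help: we construct a semialgebraic $f$ with $\Lambda_f(r)\asymp r^{-2}$ as $r\downarrow0$ and a Lipschitz $g$, oscillating at infinitely many scales, whose level sum is convexifiable (Theorem 4.5). We do not obtain a full criterion for non-tame $g$. The consequences for Hamilton-Jacobi equations are collected in Theorem 5.1.

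To our knowledge the question has not been considered before. Level sums serve to regularize quasiconvex functions in [4], and the convexification of a single set by Minkowski addition is studied in [16]. Square roots are known to govern the smooth reparametrization of functions and curves ([7], [14]), and they also occur in Feldman's work on sections of convex bodies [8]. Our sufficiency proof slows down the parameter in the same way. The main point here is necessity, since $g^c$ may depend on the direction $y$. It rests on estimates for convex-concave functions along curves, a subject close to the trace problem for separately convex functions [13] and to the theorem of Larman and Rogers on segments in the boundary of a convex body [15].

## 2. Notations and preliminary facts

We denote by $S$ the unit sphere of $\mathbb R^n$ and by $\mathcal Q$ the class of continuous quasiconvex functions $f:\mathbb R^n\to\mathbb R$ with bounded lower level sets. For $f\in\mathcal Q$ we put $I_f=\,]\min f,+\infty[$. The level sum and the conjugate are
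$$(f\triangle g)(x)=\inf_{v}f(x-v)\vee g(v),\qquad f^c(y,r)=\sup_{f(x)<r}\langle x,y\rangle .$$
For $f\in\mathcal Q$ and $y\in S$, the function $f^c(y,\cdot)$ is finite and strictly increasing on $I_f$. We write $g_{[t]}(x)=g(x/t)$.

A *partner* of $f\in\mathcal Q$ is a l.s.c. quasiconvex function $g:\mathbb R^n\to\bar{\mathbb R}$ with bounded lower level sets and $\inf g\le\min f$. Without these restrictions $f\triangle g$ could erase some directions or some levels of $f$. If $g$ is a partner, then $f\triangle g\in\mathcal Q$, its minimum is $\min f$, and by [22, Theorem 3.1]
$$(f\triangle g)^c=f^c+g^c\quad\text{on }\mathbb R^n\times I_f. \tag{2.1}$$

We also use the following case of [22, Theorem 3.5]. Let $G:\mathbb R^n\times\,]r_*,+\infty[\,\to\mathbb R$ be sublinear in $y$ and continuous in $r$, and assume that for some $\delta>0$
$$r\mapsto G(y,r)-\delta r\ \text{ is nondecreasing for all }y\in S. \tag{2.2}$$
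Then $G=g^c$ for a $(1/\delta)$-Lipschitz function $g\in\mathcal Q$ with $\min g=r_*$.

A *rescaling* of $f\in\mathcal Q$ is an increasing homeomorphism $\psi$ of $[\min f,+\infty[$ onto a closed half-line. The function $f$ is *convexifiable* if $\psi\circ f$ is convex for some rescaling. We say that $g$ *convexifies* $f$ if $g$ is a partner of $f$ and $f\triangle g$ is convexifiable.

We call $f$ *regular* if $f^c(y,\cdot)$ is locally Lipschitz on $I_f$, uniformly in $y\in S$. Following gradient lines, one sees that this holds when $f$ is $C^1$ and all its critical points are minimizers.

For a function $U$ of two variables, $\Delta_h'U$ and $\Delta_h''U$ are the symmetric second differences in the first and in the second variable. Thus $\Delta''_hU(y,r)=U(y,r+h)+U(y,r-h)-2U(y,r)$. We set
$$\Lambda_f(r)=\sup_{y\in S}\ \limsup_{h\downarrow0}\ \frac{\big(\Delta_h''f^c(y,r)\big)^+}{h^2}\in[0,+\infty]\qquad(r\in I_f).$$

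A function is *tame* if there is an o-minimal structure on the real field in which the intersection of its epigraph with every ball is definable. Several functions are *jointly tame* if one structure serves for all. Functions with subanalytic epigraphs, in particular real analytic and semialgebraic functions, are jointly tame. If $f\in\mathcal Q$ is tame, then $f^c$ and $\Lambda_f$ are definable over bounded intervals of levels.

We use two standard facts ([6]): a definable function of one variable is piecewise $C^2$ and monotone, with finitely many pieces; and a definable family of nonempty sets has a definable selection. Moreover, every o-minimal structure has an o-minimal expansion, its Pfaffian closure, containing the primitives of its continuous definable functions of one variable ([21]).

The first assertion of the next lemma is classical ([3], [9]).

**Lemma 2.1.** *Let $k\in\mathcal Q$, let $\psi$ be a rescaling, and let $F(y,s)=k^c(y,\psi^{-1}(s))$ on $\mathbb R^n\times\psi(I_k)$. Then $\psi\circ k$ is convex iff all the functions $F(y,\cdot)$ are concave. In this case $F$ is locally Lipschitz and, for each $y_0\in S$, one has $\psi=W\circ k^c(y_0,\cdot)$ on $I_k$ with $W$ convex on an open interval.*

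*Proof.* Since $F$ is the conjugate of $\psi\circ k$, we may prove the equivalence with $\psi$ the identity. Concavity then means that $\lambda\{k<r\}+(1-\lambda)\{k<r'\}$ lies in the closure of $\{k<\lambda r+(1-\lambda)r'\}$. This holds when $k$ is convex, and it gives back convexity as $r\downarrow k(x)$, $r'\downarrow k(x')$. A finite convex-concave function is locally Lipschitz ([19, Theorem 35.1]). Finally, $W$ is the inverse of the concave strictly increasing function $F(y_0,\cdot)$. □

**Lemma 2.2.** *Let $k\in\mathcal Q$, let $\rho:[s_0,+\infty[\,\to[\min k,+\infty[$ be an increasing homeomorphism, and let $\Phi(y,s)=k^c(y,\rho(s))$ be locally Lipschitz in $s>s_0$. Assume that there are a continuous function $\delta>0$ and a Radon measure $\mu\ge0$ on $]s_0,+\infty[$ such that, for all $y\in S$,*
$$\Phi_s(y,\cdot)\ge\delta,\qquad \Phi_{ss}(y,\cdot)\le\mu$$
*in the sense of distributions. Then $k$ is convexifiable.*

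*Proof.* The right-continuous version $v$ of $\Phi_s(y,\cdot)$ satisfies $\log v(s')-\log v(s)\le\mu(]s,s'])/\delta(s)$ for $s<s'$. Let $\omega$ be a right-continuous primitive of $\mu/\delta$. By subdividing $[s,s']$ we find that $ve^{-\omega}$ is nonincreasing. As $\omega$ is nondecreasing, $\chi(s)=\int_{s_0}^se^{\omega}$ is finite and unbounded. The functions $\Phi(y,\chi^{-1}(\cdot))$ are concave, and Lemma 2.1 applies. □

A function on a compact interval is called *d.c.* if it is the difference of two Lipschitz convex functions. Every Lipschitz definable function is d.c., since its derivative has bounded variation. We need a uniform version of Hartman's composition rule [10].

**Lemma 2.3.** *Let $u=(u_1,\dots,u_d)$ have d.c. components. There is a Lipschitz convex function $m$ such that $E\circ u+Lm$ is convex whenever $E$ is convex and $L$-Lipschitz on an open convex set containing the range of $u$.*

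*Proof.* Write $u_i=p_i-q_i$ with $p_i,q_i$ Lipschitz and convex, and take $m=\sum_i(p_i+q_i)$. The assertion is clear for affine $E$, and a general $E$ is a supremum of $L$-Lipschitz affine functions. □

## 3. A square root criterion for tame functions

We first construct a partner.

**Proposition 3.1.** *Let $f\in\mathcal Q$ be regular and tame, with $\sqrt{\Lambda_f}\in L^1_{\rm loc}(I_f)$. Let $r_1>\min f$ be close enough to $\min f$, and define $b$ by*
$$b(\min f)=0,\qquad b'=1\ \text{ on }]\min f,r_1[,\qquad b'=\sqrt{1+\Lambda_f}\ \text{ a.e. on }]r_1,+\infty[ .$$
*Then $g(x)=b^{-1}(|x|)$ is jointly tame with $f$, and $g_{[t]}$ convexifies $f$ for every $t>0$.*

*Proof.* There is an unbounded set $D\subset I_f$, finite in every bounded interval, such that $\Lambda_f$ is finite, $C^1$ and monotone on each component of $I_f\setminus D$. Take $r_1\le\min D$ and add it to $D$. The function $g$ is tame in the Pfaffian closure of any structure in which $f$ is tame.

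Put $\rho=b^{-1}$. Then $0<\rho'\le1$ off $b(D)$, and $\rho'$ is piecewise $C^1$ and monotone. So the pointwise derivative $\rho''$ is locally integrable. Also, $\Lambda_f(\rho)\rho'^2$, which is defined off $b(D)$, is locally bounded on $]0,+\infty[$. Since $g^c(y,r)=b(r)|y|$, formula (2.1) gives
$$\Phi(y,s):=(f\triangle g_{[t]})^c(y,\rho(s))=f^c(y,\rho(s))+ts\qquad(y\in S).$$
In particular $\Phi_s\ge t$.

Let $L(r)$ be a continuous majorant of all the derivatives $\partial_rf^c(y,r)$, $y\in S$. For fixed $y$, the function $f^c(y,\cdot)$ is piecewise $C^2$, with second derivative at most $\Lambda_f$. Its first derivative cannot jump upwards where $\Lambda_f$ is finite. Hence
$$\Phi_{ss}(y,\cdot)\le\big(\Lambda_f(\rho)\rho'^2+L(\rho)|\rho''|\big)\,ds+\sum_{r\in D}L(r)\,\delta_{b(r)}. \tag{3.1}$$
The right side is a Radon measure independent of $y$, and Lemma 2.2 applies. □

The converse uses a discrete form of the integration of the wave operator along a characteristic.

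**Lemma 3.2.** *Let $U$ be $L$-Lipschitz on $J\times J$, where the interval $J$ contains $[\tau_1-h,\tau_2+h]$. Then*
$$\Big|\int_{\tau_1}^{\tau_2}(\Delta_h'U-\Delta_h''U)(\tau,\tau)\,d\tau\Big|\le4Lh^2 .$$

*Proof.* The integrand equals $d(\tau)-d(\tau-h)$, where $d(\tau)=U(\tau+h,\tau)-U(\tau,\tau+h)$. The integral is therefore $\int_{\tau_2-h}^{\tau_2}d-\int_{\tau_1-h}^{\tau_1}d$, and $|d|\le2Lh$. □

In the next statement the partner needs to be tame in one direction only.

**Proposition 3.3.** *Let $f\in\mathcal Q$ be regular and let $g$ convexify $f$. Assume that, for some $y_0\in S$, the function $f$ and the restriction of $g^c(y_0,\cdot)$ to $I_f$ are jointly tame. Then $\sqrt{\Lambda_f}\in L^1_{\rm loc}(I_f)$.*

*Proof.* Let $k=f\triangle g$, let $\psi\circ k$ be convex, and let $F,W$ be as in Lemma 2.1. The function $w=k^c(y_0,\cdot)$ is continuous, increasing and locally definable, and $\psi=W\circ w$.

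Suppose that $\sqrt{\Lambda_f}$ is not integrable near $r_0\in I_f$. It is then non-integrable on one side of $r_0$. Let $J$ be a small open interval on that side, with endpoint $r_0$; we shrink it freely. Either $\Lambda_f\equiv+\infty$ on $J$, and we put $\lambda(r)=(r-r_0)^{-2}$; or $\Lambda_f$ is finite, continuous and positive on $J$, and we put $\lambda=\Lambda_f/2$. In both cases $\lambda<\Lambda_f$ and
$$\int_J\sqrt\lambda=+\infty. \tag{3.2}$$

A definable set of positive numbers that accumulates at $0$ contains an interval $]0,h_0[$. By definable selection there are thus definable maps $\xi:J\to S$ and $h_0:J\to\,]0,1]$ with
$$\Delta''_hf^c(\xi(r),r)\ge\lambda(r)h^2\qquad(0<h<h_0(r)). \tag{3.3}$$
We may assume that $h_0$ is continuous and that the components $\xi_i$ are continuous and monotone. Then $\xi$ extends continuously to $\bar J$.

We now choose a parameter adapted to both $\xi$ and $\psi$. The map
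$$r\longmapsto|r-r_0|+|w(r)-w(r_0)|+\sum_i|\xi_i(r)-\xi_i(r_0)|$$
is a definable homeomorphism of $\bar J$ onto an interval $[0,\tau_0]$. Let $\rho$ be its inverse and let $z=\xi\circ\rho$. The functions $\rho$, $w\circ\rho$ and $z_i$ are $1$-Lipschitz and definable, hence d.c. By Lemma 2.3, $\sigma=\psi\circ\rho=W\circ w\circ\rho$ is d.c. too. We may also assume that $\rho$ is $C^2$ on $]0,\tau_0[$ with $\rho'$ monotone, so that $\int|\rho''|\le1$.

Apply Lemma 2.3 to $z$ and to $\sigma$. We obtain one Lipschitz convex function $m$ such that

- $\tau\mapsto g^c(z(\tau),r)+m(\tau)$ is convex for every $r\in\bar J$;
- $t\mapsto F(y,\sigma(t))-m(t)$ is concave for every $y\in S$.

On $[0,\tau_0]^2$ define
$$V(\tau,t)=f^c(z(\tau),\rho(t)),\qquad U(\tau,t)=g^c(z(\tau),\rho(t))+m(\tau)-m(t).$$
Then $U$ is convex in $\tau$. By (2.1), $U+V=F(z(\tau),\sigma(t))+m(\tau)-m(t)$, which is concave in $t$ and Lipschitz. Since $f$ is regular, $V$ is Lipschitz, and therefore so is $U$. Now
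$$\Delta_h''V\le-\Delta''_hU\le\Delta_h'U-\Delta_h''U.$$
By Lemma 3.2 there is a constant $C$ such that, for all $0<\tau_1<\tau_2<\tau_0$ and all small $h$,
$$\int_{\tau_1}^{\tau_2}\Delta''_hV(\tau,\tau)\,d\tau\le Ch^2. \tag{3.4}$$

Let $L$ be a common Lipschitz constant of the $f^c(y,\cdot)$, $y\in S$, near $\bar J$. Taylor's formula for $\rho(\tau\pm h)$ and (3.3) give, uniformly on $[\tau_1,\tau_2]$,
$$\Delta_h''V(\tau,\tau)\ge h^2\big(\lambda(\rho)\rho'^2-L|\rho''|\big)-o(h^2).$$
Insert this in (3.4), let $h\to0$, and then let $[\tau_1,\tau_2]$ exhaust $]0,\tau_0[$. We get $\int_0^{\tau_0}\lambda(\rho)\rho'^2\le C+L$. By the Cauchy-Schwarz inequality,
$$\int_J\sqrt\lambda=\int_0^{\tau_0}\sqrt{\lambda(\rho)}\,|\rho'|\le\sqrt{\tau_0(C+L)},$$
which contradicts (3.2). □

Propositions 3.1 and 3.3 together give our main result.

**Theorem 3.4.** *For a regular tame function $f\in\mathcal Q$ the following are equivalent:*

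*a) some partner, jointly tame with $f$, convexifies $f$;*

*b) $\sqrt{\Lambda_f}$ is locally integrable on $I_f$;*

*c) there is a radial Lipschitz $g\in\mathcal Q$, jointly tame with $f$, such that $g_{[t]}$ convexifies $f$ for every $t>0$.*

For comparison, here is the form taken in our setting by the classical criterion ([9], [11]).

**Proposition 3.5.** *Let $f\in\mathcal Q$ be regular and tame. If $f$ is convexifiable, then $\Lambda_f\in L^1_{\rm loc}(I_f)$. The converse holds if $f$ is locally Lipschitz.*

*Proof.* Let $\psi\circ f$ be convex. On a compact interval of $I_f$, the function $\psi=W\circ f^c(y_0,\cdot)$ is d.c. By Lemma 2.3 there is a Lipschitz convex $m$ such that all the $f^c(y,\cdot)-m$, $y\in S$, are concave. So $\Lambda_f\le m''$ a.e.

Conversely, if $f$ is locally Lipschitz, then $\partial_rf^c$ is locally bounded away from zero on $S\times I_f$. The bound (3.1) holds with $\rho$ and $b$ replaced by the identity, and Lemma 2.2 applies. □

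**Remark 3.6.** The general tame case reduces to the regular one. If some $f^c(y,\cdot)$ has a jump in $I_f$, then no partner convexifies $f$, by (2.1) and Lemma 2.1. Otherwise let $\ell(r)$ be the supremum over $y\in S$ of the right derivatives of $f^c(y,\cdot)$ at $r$.

An argument of Kurdyka [12] shows that $\ell$ is integrable on bounded subsets of $I_f$. If it were not, we could select as above a non-integrable $\lambda\ge0$ and a definable curve $\xi$ along which that right derivative exceeds $\lambda$. Then $\frac d{dr}f^c(\xi(r),r)\ge\lambda-C|\xi'|$, which is impossible since $f^c$ is bounded there and $\xi$ has finite length.

With $\chi(r)=\int_{\min f}^r(1+\ell)$, the function $\chi\circ f$ is regular, and $\chi$ is tame in the Pfaffian closure. Level sums commute with increasing homeomorphisms of the values. So $f$ satisfies a) iff $\chi\circ f$ satisfies b).

For $f$ of class $C^2$, let $\lambda_f(r)\in[0,+\infty]$ be the infimum of the $\lambda\ge0$ such that $D^2f+\lambda\,Df\otimes Df$ is positive semidefinite on $\{f=r\}$. This is the quantity considered by Fenchel [9].

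**Corollary 3.7.** *Let $f\in\mathcal Q$ be real analytic, with no critical points other than minimizers. Then $f$ is convexifiable iff $\lambda_f\in L^1_{\rm loc}(I_f)$, and $f$ is convexified by a jointly tame partner iff $\sqrt{\lambda_f}\in L^1_{\rm loc}(I_f)$.*

*Proof.* It suffices to show that $\lambda_f$ and $\Lambda_f$ are comparable a.e. on compact intervals of $I_f$. Note that $\lambda_f(r)$ is the supremum of $(-D^2f(x)[v,v])^+$ over $f(x)=r$, $\langle Df(x),v\rangle=1$.

Given such $x$ and $v$, put $q=D^2f(x)[v,v]$, $y=Df(x)/|Df(x)|$ and $x(h)=x+hv-\frac12h^2qy/|Df(x)|$. Then $f(x(h))=r+h+o(h^2)$. By regularity, $f^c(y,r+h)\ge\langle x(h),y\rangle-o(h^2)$ for $h$ of either sign, while $f^c(y,r)=\langle x,y\rangle$. Hence $\Lambda_f(r)\ge-q/|Df(x)|$, and so $\lambda_f\le C\Lambda_f$.

Outside a finite set, $\lambda_f$ is either infinite, or finite and continuous. Let $r$ be of the second kind and let $\lambda>\lambda_f(r)$. For small $\varepsilon$, the function $\exp(\lambda(f\vee(r-\varepsilon)))$ is locally convex, hence convex, on $\{f<r+\varepsilon\}$. Near this level, $f^c(y,\cdot)$ is thus a concave function of $e^{\lambda r}$. With $L$ a local Lipschitz constant we get
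$$\Delta_h''f^c(y,r)\le2f^c(y,r+\lambda^{-1}\log\cosh\lambda h)-2f^c(y,r)\le L\lambda h^2.$$
Thus $\Lambda_f\le L\lambda_f$ a.e. □

**Example 3.8.** For $j=3,4,5$ let $E(u,r)$ be the polynomial with
$$E_{uu}=(u^2-r)^2+u^{2j},\qquad E(0,r)=E_u(0,r)=0,$$
and let $P(x,r)=E(x_1,r)+x_2^2-1-r-r^3$. Since $E_r=ru^2-u^4/6\le\frac32r^2$, we have $P_r\le-1$. The equation $P(x,f_j(x))=0$ therefore defines a real analytic function $f_j\in\mathcal Q$ on $\mathbb R^2$. Its only critical point is the minimizer $0$, and $f_j(0)<0$. When $\langle Df_j,v\rangle=1$,
$$|P_r|\,D^2f_j[v,v]=E_{uu}v_1^2+2E_{ur}v_1+2v_2^2+P_{rr},\qquad E_{ur}=2ru-\tfrac23u^3. \tag{3.5}$$

On bounded intervals of levels this gives $\lambda_{f_j}\le C(1+\sup E_{ur}^2/E_{uu})$, the supremum being over bounded $u$. The quotient is bounded outside the region $r/2\le u^2\le2r$, and is $O(r^{3-j})$ inside it.

For a lower bound when $j=4,5$, take $x_1=u=\sqrt r$ and $v_1=-\varepsilon u^{3-2j}$. As $r\downarrow0$ we have $|x_2|\to1$ and $E_u=O(u^5)$, so $v_2=O(1+\varepsilon u^{8-2j})$. Since $j\le5$, the expression (3.5) is at most $(-\frac83\varepsilon+C\varepsilon^2)r^{3-j}+C$. Hence $\lambda_{f_j}(r)\asymp r^{3-j}$ as $r\downarrow0$.

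Consequently $f_3$ is convexifiable; $f_4$ is not, but a radial partner convexifies it; and no jointly tame partner convexifies $f_5$.

## 4. Partners that are not tame

For an arbitrary partner, the rescaling $\psi$ is merely monotone, and its graph cannot be straightened as in Proposition 3.3. A weaker estimate survives.

**Lemma 4.1.** *Let $\psi$ be continuous and strictly increasing on a compact interval $J$, with $\psi'>0$ on a set of positive measure, and let $0<\varepsilon<1$. There are $C,h_0>0$ with the following property. If $F$ is $1$-Lipschitz on $J\times\psi(J)$, convex in the first variable and concave in the second, and if $0<h<h_0$, then $\Delta_h'F(\tau,\psi(\tau))\le Ch^{2-\varepsilon}$ for some $\tau$ with $\tau\pm h\in J$.*

*Proof.* On the open rectangle, $F_{\tau\tau}$ and $-F_{ss}$ are nonnegative measures. Their sum $\mu$ has mass bounded independently of $F$. For every test function $\phi$ we have $\int\phi_{ss}\,dF_{\tau\tau}=\int\phi_{\tau\tau}\,dF_{ss}$, whence
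$$\int\min(\phi_{\tau\tau},\phi_{ss})\,d\mu\le0. \tag{4.1}$$

Fix $v_0$ such that $1/v_0\le\psi'\le v_0$ on a set of positive measure. Let $B(z,\ell)$ be a disc in the rectangle, and let $\Sigma$ be the set of points at vertical distance at most $d\ell$ from a line through $z$ of slope $v\in[1/v_0,v_0]$. We claim that
$$\mu(\Sigma\cap B(z,\ell/2))\le C(v_0)\,d\,\mu(B(z,\ell)). \tag{4.2}$$
By scaling take $z=0$ and $\ell=1$. Let $\zeta\ge0$ be a cut-off supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Let $\chi$ be smooth and convex, with $\chi(0)=0$, $|\chi'|\le2$, and $\chi''\ge1/d$ on $[-d,d]$. For $\phi=\zeta\,\chi(s-v\tau)$, both $\phi_{\tau\tau}$ and $\phi_{ss}$ are at least $v_0^{-2}\zeta\chi''-C(v_0)$ on $B(0,1)$. So (4.1) gives (4.2).

Given $d<1/4$, Egorov's theorem provides $\ell_0>0$ and a compact set $E\subset\operatorname{int}J$ of positive measure, on which $1/v_0\le\psi'\le v_0$, such that
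$$|\psi(\tau')-\psi(\tau)-\psi'(\tau)(\tau'-\tau)|\le d\,|\tau'-\tau|\qquad(\tau\in E,\ |\tau'-\tau|\le\ell_0).$$
Let $N_\ell$ be the open $\ell$-neighbourhood of the graph of $\psi|_E$; we may assume that $N_{\ell_0}$ lies in the rectangle. For $\ell\le\ell_0$ choose a maximal $\ell/4$-separated set $\{z_i\}$ in this graph. Each point of $N_{d\ell}$ lies in some $B(z_i,\ell/2)$, at vertical distance at most $(2+v_0)d\ell$ from the tangent at $z_i$. The discs $B(z_i,\ell)\subset N_\ell$ have bounded overlap. By (4.2),
$$\mu(N_{d\ell})\le C_0\,d\,\mu(N_\ell),$$
where $C_0$ depends only on $v_0$. We choose $d$ so that $C_0\le d^{-\varepsilon}$. Iteration then yields $\mu(N_h)\le Ch^{1-\varepsilon}$ for $h\le\ell_0$.

Finally, the integral of $\Delta_h'F(\psi^{-1}(s),s)$ over $s\in\psi(E)$ is at most $h\,\mu(N_h)$, and $\psi(E)$ has positive measure. □

**Theorem 4.2.** *Let $f\in\mathcal Q$ be regular and subanalytic. If $\Lambda_f=+\infty$ on a nonempty open interval, then no partner convexifies $f$.*

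*Proof.* We use Puiseux's theorem with a parameter ([18]): a bounded subanalytic function of $(\tau,h)\in J\times\,]0,h_0[$ is, after $J$ is replaced by a suitable compact subinterval, an analytic function of $(\tau,h^{1/q})$ near $J\times\{0\}$, for some integer $q$.

Start with a compact interval $J$ on which $\Lambda_f=+\infty$. Let $\xi(\tau,h)\in S$ be a subanalytic selection of maximizers of $\Delta_h''f^c(\cdot,\tau)$. Put
$$V_h(\tau,r)=f^c(\xi(\tau,h),r),\qquad \Omega(\tau,h)=\Delta''_hV_h(\tau,\tau),\qquad\Theta(\tau,h)=\Delta_h'V_h(\tau,\tau).$$
Shrink $J$ so that $\xi$, $\Omega$ and $\Theta$ are analytic in $(\tau,h^{1/q})$. Then $\partial_\tau\xi$ and $\partial^2_\tau\xi$ are bounded, and the $V_h$ are uniformly Lipschitz.

By Lemma 3.2, the integral of $\Theta-\Omega$ over any interior subinterval is $O(h^2)$. The expansions of $\Theta$ and $\Omega$ therefore agree below the order $h^2$. But $\limsup_{h\downarrow0}\Omega/h^2=+\infty$ at each point of $J$. After shrinking $J$ again, there are thus $c>0$ and $\kappa<2$ with $\Theta\ge ch^\kappa$ on $J$ for small $h$.

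Suppose that $\psi\circ(f\triangle g)$ is convex, and let $F$ be its conjugate. By (2.1), the increments of $f^c(y,\cdot)$ on $J$ are bounded by a constant times those of $\psi$. Since $f^c(y,\cdot)$ is Lipschitz and strictly increasing, $\psi'>0$ on a subset of $J$ of positive measure.

Choose $C$, independent of $h$ and of $r\in J$, such that $f^c(\xi(\tau,h),r)+C\tau^2$ and $g^c(\xi(\tau,h),r)+C\tau^2$ are convex in $\tau$. The functions
$$F_h(\tau,s)=F(\xi(\tau,h),s)+2C\tau^2$$
are convex-concave and uniformly Lipschitz on $J\times\psi(J)$. They satisfy $\Delta'_hF_h(\tau,\psi(\tau))\ge\Theta(\tau,h)\ge ch^\kappa$. This contradicts Lemma 4.1 with $\varepsilon<2-\kappa$. □

The theorem applies for instance to $f^c(y,r)=2r|y|+|y_1-ry_2|$, $r>0$, where the level sets contain a rotating segment. This particular case also follows from [15].

We now show that the tameness of the partner in Theorem 3.4 is essential. The reason is that a convex-concave function of bounded size may have arbitrarily large second derivatives along a whole monotone curve. We prove this by successive corrugations, in the spirit of Nash [17].

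**Lemma 4.3.** *For every $M>0$ there are an increasing smooth diffeomorphism $\sigma$ of $\mathbb R$, fixing $0$ and $1$, and a function $\eta(\theta,s)\in C_c^\infty(]-1,2[^2)$ such that $A=1+\eta_{\theta\theta}$ and $B=1-\eta_{ss}$ are positive everywhere, and*
$$A(\theta,\sigma(\theta))>M,\qquad B(\theta,\sigma(\theta))\,\sigma'(\theta)^2>M\qquad(0\le\theta\le1).$$

*Proof.* For $M<1$ take $\sigma(\theta)=\theta$ and $\eta=0$. It suffices to pass from $M$ to $\frac{37}{36}M$. We first increase the sum of the two quantities, and then make them nearly equal.

Let $\Gamma$ be the graph of $\sigma$ over $[0,1]$. It has a neighbourhood $O\subset\,]-1,2[^2$ on which $A>M$ and $B>M\,(\sigma^{-1})'(s)^2$. Take $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\Gamma$. For a large integer $j$ let $q(\theta)=1+\frac13\cos2\pi j\theta$. The mean of $q^2$ is $\frac{19}{18}$, so there is a $1/j$-periodic function $\phi$ with
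$$\phi''=\tfrac{19}{18}-q^2\ge-\tfrac{13}{18},\qquad \phi,\ \phi'=O(1/j).$$
Replace $\eta$ by $\eta+M\zeta\,\phi(\theta)$, and $\sigma(\theta)$ by $\sigma\big(\theta+\frac{\sin2\pi j\theta}{6\pi j}\big)$. For large $j$, the new $A$ and $B$ are positive and the new arc lies in the interior of $\{\zeta=1\}$. For the new objects put
$$A_0(\theta)=A(\theta,\sigma(\theta)),\qquad B_0(\theta)=B(\theta,\sigma(\theta))\,\sigma'(\theta)^2.$$
On $[0,1]$ we have $A_0+B_0>M(1+\phi''+q^2)=\frac{37}{18}M$.

Next take a cut-off $0\le\kappa(\theta)\le1$, equal to $1$ on $[0,1]$, such that the graph of $\sigma$ over its support lies in $]-1,2[^2$. Given $\delta>0$, there is $G\in C_c^\infty(\mathbb R)$ with $G''(0)=1$ and $-\delta\le G''\le1$: it suffices to choose $G''$ even, with integral zero. Add to $\eta$ the function
$$\tfrac12\,\kappa(\theta)\,(B_0-A_0)(\theta)\ \varepsilon^2\,G\Big(\frac{\theta-\sigma^{-1}(s)}{\varepsilon}\Big).$$
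On its support, with $u=\frac12\kappa G''\in[-\frac\delta2,\frac12]$, the quantities $A$ and $B\,\sigma'(\theta)^2$ become
$$(1-u)A_0+uB_0+O(\varepsilon)\qquad\text{and}\qquad uA_0+(1-u)B_0+O(\varepsilon).$$
Choose $\delta$ small, and then $\varepsilon$ small. Both quantities remain positive. On the arc $u=\frac12$, so both exceed $\frac{37}{36}M$ there. □

By iteration, the gain can be made a power of the scale. If $R$ is a closed rectangle with sides parallel to the axes, $R^*$ denotes the open concentric rectangle three times as large. A *staircase* in $R$ is a finite sequence of such rectangles whose rising diagonals form a path from the lower left to the upper right corner of $R$.

**Lemma 4.4.** *There are an integer $N\ge2$ and a constant $C$ with the following property. Let $R$ have width $w$ and height $\ell$, and let $K\ge1$. There are a staircase $(R_i)$ in $R$, with widths $w_i=wN^{-K}$ and heights $\ell_i\ge\ell N^{-2K}$, and $\eta\in C_c^\infty(R^*)$ with $|\eta|\le Cw^2$, such that*
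$$\eta_{\theta\theta}\ge-1_{R^*}+2^K\sum_i1_{R_i^*},\qquad -\eta_{ss}\ge-\Big(\frac w\ell\Big)^21_{R^*}+2^K\sum_i\Big(\frac{w_i}{\ell_i}\Big)^21_{R_i^*}.$$

*Proof.* Let first $R=[0,1]^2$ and $K=1$. Take $\sigma,\eta$ from Lemma 4.3 with $M=6$, and let
$$R_i=[\tfrac{i-1}N,\tfrac iN]\times[\sigma(\tfrac{i-1}N),\sigma(\tfrac iN)].$$
For large $N$ we have $\ell_i\ge N^{-2}$ and, on $R_i^*\subset R^*$, $A>6$ and $B>6(w_i/\ell_i)^2$. No point belongs to more than three $R_i^*$, so the two inequalities hold. For a general $R$ with lower left corner $(\theta_0,s_0)$, use $w^2\eta\big(\frac{\theta-\theta_0}w,\frac{s-s_0}\ell\big)$.

To pass from $K$ to $K+1$, apply the case $K=1$ in each $R_i$ and add the resulting functions, multiplied by $2^K$. The inequalities telescope. The added term is $O(2^KN^{-2K}w^2)$, which is summable in $K$. □

**Theorem 4.5.** *There is a Lipschitz, regular, semialgebraic $f\in\mathcal Q$ on $\mathbb R^2$, with $\min f=-1$ and $\Lambda_f(r)\asymp r^{-2}$ as $r\downarrow0$, which is convexified by a Lipschitz function $g\in\mathcal Q$, but by no partner jointly tame with $f$.*

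*Proof.* **The function $f$.** For a bounded compactly supported function $\nu$ on $\mathbb R$ put
$$T\nu(y)=\tfrac12\int|y_1-\theta y_2|\,\nu(\theta)\,d\theta.$$
This is sublinear when $\nu\ge0$. For $\eta\in C_c^\infty(\mathbb R)$ one has $T\eta''(y)=|y_2|\,\eta(y_1/y_2)$, with the value $0$ when $y_2=0$.

Let $\alpha>0$ and $\beta\ge\max(2,\alpha+1)$. For $0<r\le1$ put
$$\nu_{\alpha,\beta}(\theta,r)=r^{-\alpha}\,1_{\{|\theta-r|<r^\beta\}}.$$
Extend it by $0$ for $r\le0$ and by $\nu_{\alpha,\beta}(\theta,1)$ for $r\ge1$. Let $P_{\alpha,\beta}(\cdot,r)=T\nu_{\alpha,\beta}(\cdot,r)$. For $0<r\le1$,
$$P_{\alpha,\beta}((\theta,1),r)=\begin{cases}\frac12r^{-\alpha}\big(r^{2\beta}+(\theta-r)^2\big)&\text{if }|\theta-r|\le r^\beta,\\ r^{\beta-\alpha}|\theta-r|&\text{otherwise.}\end{cases}$$
Thus, uniformly in $y\in S$, the function $P_{\alpha,\beta}(y,\cdot)$ is Lipschitz on $\mathbb R$. On $]0,1[$ it is $C^1$ and piecewise $C^2$, with second derivative $O(r^{-\alpha})$. This order is attained as $r\downarrow0$ in the direction of $(r,1)$.

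Define $f$ by
$$f^c(y,r)=P_{2,4}(y,r)+c(1+r)|y|\qquad(r>-1),$$
with $c$ so large that (2.2) holds. Then $f$ is Lipschitz, regular and semialgebraic, and $\Lambda_f(r)\asymp r^{-2}$ as $r\downarrow0$. The last assertion of the theorem follows from Theorem 3.4.

**A background term.** With $N$ as in Lemma 4.4, fix $p\ge4\log_2N$ and put $\alpha=2-2/p$. Let $\rho_0(s)=s^p$ on $[0,1]$ and $\rho_0(s)=s$ elsewhere. Put $\nu_0(\theta,s)=\nu_{\alpha,3}(\theta,\rho_0(s))$. Since $p\alpha=2p-2$, the function
$$s\mapsto T\nu_0(\cdot,s)(y)=P_{\alpha,3}(y,\rho_0(s))$$
is Lipschitz, and has bounded second derivative on $]-\infty,1[$, uniformly in $y\in S$. Its density has height $r^{-\alpha}$, where $r=s^p$. We shall raise this height to $r^{-2}$ along a perturbed curve.

**The perturbation.** Put $\theta_m=2/\sqrt m$, $s_m=\theta_m^{1/p}$ and $R_m=[\theta_{m+1},\theta_m]\times[s_{m+1},s_m]$. The sides of $R_m$ satisfy
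$$w_m\sim\theta_m^3/8,\qquad w_m/\ell_m\sim p\,\theta_m^{1-1/p}.$$
We consider only $m\ge m_0$, with $m_0$ large. Then no point lies in more than four $R_m^*$. On $R_m^*$ we have $s^p\sim\theta_m$ and $|\theta-s^p|\le(3+o(1))w_m<s^{3p}$. With $a_m=\theta_m^{-\alpha}/5$ it follows that
$$\sum_ma_m1_{R_m^*}\le\nu_0,\qquad a_m(w_m/\ell_m)^2\le p^2. \tag{4.3}$$

Let $K_m$ be the least integer with $2^{K_m}\ge10\,\theta_m^{-2/p}$. By the choice of $p$,
$$a_m2^{K_m}\ge2\theta_m^{-2},\qquad N^{K_m}\le C\theta_m^{-1/2}, \tag{4.4}$$
with $C$ depending only on $N$. Lemma 4.4, applied to $R_m$ and $K_m$, gives a staircase $(R_{m,i})_i$ and a function $\eta_m$. By (4.4), the $R_{m,i}$ have width at least $\theta_m^4$ if $m_0$ is large. Their ratios of width to height are at most $N^{K_m}w_m/\ell_m$, which is bounded.

Define $\rho$ on $]0,s_{m_0}]$ by requiring that the curve $\theta=\rho(s)$ consist of the rising diagonals of all the $R_{m,i}$. Put $\rho=\rho_0$ elsewhere. Then $\rho$ is a Lipschitz increasing homeomorphism of $\mathbb R$.

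Let $\eta=\sum_ma_m\eta_m$. It is smooth for $s>0$, it vanishes for $s\le0$ and on a neighbourhood of $\{s\ge1\}$, and $\eta=O(s^{4p})$ as $s\downarrow0$. By (4.3), $\eta_{ss}\le4p^2$ for $s>0$. Since $\eta(\theta,\cdot)$ is differentiable at $0$, this bound holds on $\mathbb R$ in the sense of distributions.

Put $\nu=(1+\theta_{m_0}^{-2/p})\nu_0+\eta_{\theta\theta}$. By (4.3) and (4.4),
$$\nu\ge\theta_{m_0}^{-2/p}\nu_0+\sum_{m,i}2\theta_m^{-2}\,1_{R_{m,i}^*}.$$
We deduce that
$$\nu(\theta,s)\ge\nu_{2,4}(\theta,\rho(s))\quad\text{for all }\theta,s. \tag{4.5}$$
Indeed, both sides vanish for $s\le0$, and the first term suffices for $s\ge s_{m_0}$. For the remaining $s$, put $r=\rho(s)$. The point $(r,s)$ lies in some $R_{m,i}$. Then $(\theta,s)\in R_{m,i}^*$ whenever $|\theta-r|<r^4$, and $r^{-2}\le2\theta_m^{-2}$.

**The partner.** Let
$$Z(y,s)=T\nu(\cdot,s)(y)=(1+\theta_{m_0}^{-2/p})P_{\alpha,3}(y,\rho_0(s))+|y_2|\,\eta(y_1/y_2,s).$$
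Uniformly in $y\in S$ we have $Z_{ss}\le C$ on $]-\infty,1[$. Moreover $Z_s$ vanishes outside $[0,1]$ and is bounded near $s=1$. Hence $Z(y,\cdot)$ is uniformly Lipschitz, and $Z_{ss}\le C(ds+\delta_1)$ on $\mathbb R$.

For $s>-1$ and a large constant $C_1$, define $G$ by
$$G(y,\rho(s))=Z(y,s)+C_1(1+s)|y|-f^c(y,\rho(s)).$$
Since $\rho$ is Lipschitz and $\rho(-1)=-1$, we may assume that $C_1(1+s)\ge c(1+\rho(s))$. Then $G$ is sublinear in $y$, by (4.5). We may also assume that, for $y\in S$, the right side has $s$-derivative at least $1$. As $\rho$ is Lipschitz, $G$ then satisfies (2.2). So $G=g^c$ for a Lipschitz $g\in\mathcal Q$ with $\min g=-1$. By (2.1),
$$(f\triangle g)^c(y,\rho(s))=Z(y,s)+C_1(1+s)|y|,$$
and Lemma 2.2 shows that $f\triangle g$ is convexifiable. □

**Remark 4.6.** For regular subanalytic $f$ and unrestricted partners, one case remains undecided in general: $\Lambda_f$ is finite outside a discrete set, but $\sqrt{\Lambda_f}$ is not locally integrable. In particular we have not determined whether some non-tame partner convexifies the function $f_5$ of Example 3.8.

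## 5. Application to Hamilton-Jacobi equations

Consider the problem
$$u_t+H(Du,u)=0\ \text{ on }]0,+\infty[\,\times\mathbb R^n,\qquad u(0,\cdot)=f\in\mathcal Q. \tag{5.1}$$
We call $H:\mathbb R^n\times\mathbb R\to[0,+\infty[$ *admissible* if it is continuous, sublinear in the first variable and nondecreasing in the second. Such an $H$ is the conjugate of a l.s.c. quasiconvex function $H^\gamma$. By [22, Theorem 5.5 and Remark 5.6], which extend a formula of [1],
$$u^H(t,\cdot)=f\triangle(H^\gamma)_{[t]}$$
is a viscosity solution of (5.1). It is always quasiconvex. The preceding sections give conditions for it to be convexifiable.

**Theorem 5.1.** *Let $f\in\mathcal Q$ be regular and tame.*

*a) If $\sqrt{\Lambda_f}\in L^1_{\rm loc}(I_f)$, let $b$ be as in Proposition 3.1, extended by $0$ below $\min f$, and let $H(y,r)=b(r)|y|$. Then $u^H(t,\cdot)$ is convexifiable for every $t>0$.*

*b) If $\sqrt{\Lambda_f}\notin L^1_{\rm loc}(I_f)$, and $H$ is admissible with $H(y_0,\cdot)$ jointly tame with $f$ for some $y_0\in S$, then $u^H(t,\cdot)$ is convexifiable for no $t>0$.*

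*c) If $f$ is subanalytic and $\Lambda_f=+\infty$ on a nonempty open interval, the conclusion of b) holds for every admissible $H$.*

*d) For the function $f$ of Theorem 4.5, there is an admissible $H$ such that $u^H(1,\cdot)$ is convexifiable.*

*Proof.* Since $H$ is finite, all the strict lower level sets of $H^\gamma$ are nonempty and bounded. So $(H^\gamma)_{[t]}$ is a partner of $f$, with conjugate $tH$, and
$$u^H(t,\cdot)^c=f^c+tH\quad\text{on }\mathbb R^n\times I_f.$$
By Lemma 2.1, convexifiability depends only on this conjugate. Assertions a), b) and c) therefore follow from Proposition 3.1, Proposition 3.3 and Theorem 4.2 respectively.

For d), take $H=G$ for $r>-1$ and $H=0$ for $r\le-1$, with $G$ from the proof of Theorem 4.5. This Hamiltonian is admissible, since $G(y,r)=(C_1-c)(1+r)|y|$ for $-1<r\le0$. □
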